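# A Data-Rate Theorem for Distributed Control of Linear Systems With Two-Sided Global Constraints and Time-Varying Communication

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much communication decoupled linear subsystems need in order to respect a global constraint $\|\sum_i y^i\|\le\epsilon$, when each subsystem is controllable and can set its contribution $y^i$ through its input. The network is directed and time-varying, and has finite bit rates. First, stabilization with $\epsilon=0$ is possible if every set of subsystems with unstable invariant zeros $z$ can send more than $\sum\log_2|z|$ bits per sample to the rest. It is impossible if some set can send less. Sufficiency requires either a bounded look-ahead of the link schedule or guaranteed link rates. Second, we consider the disturbance-free system on a known, uniformly strongly connected schedule with regular average rates. The inradius of the largest domain of attraction achievable by any distributed controller equals, up to a factor $\epsilon^{o(1)}$, the smaller of its centralized value and $\epsilon^{\alpha^*}$. The exponent $\alpha^*$ is given explicitly by the zeros and the cut rates. Both limits are attained by a new coded clearing algorithm.**

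***Index Terms*—Data-rate theorem, distributed model predictive control (DMPC), domain of attraction, global constraints, invariant zeros, network coding, time-varying directed graphs.**

## I. Introduction

Subsystems that share a resource must coordinate even when their dynamics are independent. Distributed model predictive control (DMPC) is the standard way to do so, and saving communication is one of its main motivations. It is therefore natural to ask how much communication the control task itself requires.

Existing schemes give sufficient answers. The subsystems optimize in sequence in [2], and run dual iterations with early termination in [3], [4]. Jin, Li, Yan, and Cao [1], whose work is our starting point, extended the dual approach to time-varying directed graphs. Their subsystems exchange real numbers until a distributed stopping test succeeds. Later work limits the number of rounds [5], quantizes the messages [6], or keeps every iterate feasible [7]. These results analyze particular algorithms. They do not identify the networks on which some controller succeeds, or the best domain of attraction that a given network permits.

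Limits valid for all controllers are known when the bottleneck lies between sensors and actuators. For one channel, the threshold is the sum of the logarithms of the unstable poles [8], [9]. Several channels are treated in [10], [11], and a min-cut theory for linear time-invariant networks is given in [12]. The closest work is that of Kawan and Delvenne [13], who consider decoupled subsystems with a joint invariance objective. They limit the total rate entering each actuator, and describe the version with a limit on each link as essentially open. In our setting each subsystem measures and actuates its own state perfectly, so communication is needed only because of the constraint. Unstable zeros are known to restrict centralized constrained stabilization [14]. We show that they also determine the communication requirement.

The problem has two main difficulties: 1) Every subsystem generates information. Many subsystems may share a link, so their information has to be merged in transit, without rounding errors that violate the constraint. 2) When the network is too slow, different modes must be dealt with by different deadlines, and no single cut describes the loss.

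For the first difficulty, we design a coded clearing algorithm in which integer messages trigger transfers that cancel exactly. It yields a necessary and sufficient cut condition, up to the case of equality (Theorem 2). Its ingredients are algebraic network coding [15], [16] and a lattice transference theorem [17]. The use of integer combinations of generic real vectors is borrowed from real interference alignment [18].

For the second difficulty, we prove a converse along increasing chains of cuts and match it with a multistage run of the same algorithm. For known schedules with regular average rates, this gives the exact exponent of the best nominal domain of attraction (Theorem 3). To our knowledge, neither characterization was previously available.

Section II formulates the problem. Section III presents the clearing algorithm, and Section IV turns it into a controller. Section V proves the two main theorems. Section VI gives examples, and Section VII concludes.

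*Notation:* Logarithms are to base 2, $a^+=\max\{a,0\}$, $\|\cdot\|$ is the Euclidean norm, and $\dagger$ denotes the pseudoinverse. The letter $c$ denotes positive constants that may change between occurrences. We write $\mathrm{poly}(\ell)$ for a quantity bounded by a polynomial in $\ell$.

## II. Problem Formulation and Preliminaries

### A. System Description

The subsystems $i\in\mathcal V=\{1,\dots,M\}$ obey

$$x^i(t+1)=A^ix^i(t)+B^iu^i(t)+w^i(t),\qquad y^i=\Psi_x^ix^i+\Psi_u^iu^i\in\mathbb R^p,\tag{1}$$

where $\|w^i(t)\|\le\delta$. The local and global constraints are

$$x^i(t)\in\mathcal X^i,\qquad u^i(t)\in\mathcal U^i,\tag{2}$$

$$\Big\|\sum_{i\in\mathcal V}y^i(t)\Big\|\le\epsilon.\tag{3}$$

*Assumption 1:* Each pair $(A^i,B^i)$ is controllable, subsystem $i$ measures $x^i(t)$, and $\Psi_u^i$ has rank $p$.

*Assumption 2:* The sets $\mathcal X^i$ and $\mathcal U^i$ are compact convex neighborhoods of the origin.

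A *channel* is a pair $(i,J)$ with $\emptyset\ne J\subseteq\mathcal V\setminus\{i\}$. During sampling period $t$, it delivers the same $b_{iJ}(t)$ bits from $i$ to every member of $J$. This covers point-to-point links and local broadcast. A period may contain several rounds in a fixed order.

*Assumption 3:* The integers $b_{iJ}(t)\ge0$, called the *schedule*, are bounded and do not depend on the states or messages.

A *coalition* is a nonempty set $S\subseteq\mathcal V$. Its outgoing bit count and *cut rate* are

$$C(S;t,t')=\sum_{s=t}^{t'-1}\ \sum_{i\in S,\,J\not\subseteq S}b_{iJ}(s),\qquad R(S)=\lim_{T\to\infty}\inf_{t}\frac{C(S;t,t+T)}{T}.\tag{4}$$

The limit exists by superadditivity, and $R(\mathcal V)=0$. The graphs of active links are $B$-strongly connected for some $B$, as assumed in [1], exactly when $R(S)>0$ for all $S\ne\mathcal V$.

*Remark 1:* A bounded polytope with the origin in its interior lies between two balls. Thus (3) represents the global constraints of [1] whenever they are two-sided, as in the example there. One-sided constraints are not treated.

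*Remark 2:* The rank condition loses little if every subsystem takes part in the whole constraint, meaning that $[\Psi_x^i\ \Psi_u^i]$ has rank $p$. If $\Psi_u^i$ then has smaller rank, some component of $y^i(0)$ is a nonzero linear function of $x^i(0)$ alone. The other subsystems can respond with only boundedly many values, so no ball of initial states larger than $O(\epsilon)$ is admissible.

### B. Control Problem

A *distributed controller* is any deterministic rule under which the inputs and outgoing bits of a subsystem depend only on its own states and incoming bits so far. The rule may use all the models and the schedule, with unlimited memory and computation. Every deterministic DMPC scheme implemented on the network is of this form.

The *zeros of a coalition* $S$ are the invariant zeros, with multiplicity, of the system formed by its members with output $y_S=\sum_{i\in S}y^i$. Since the feedthrough has full row rank, these are the uncontrollable eigenvalues of the coalition when its inputs are restricted by $y_S=0$. For scalar $y^i=u^i$, they are the roots of the greatest common divisor of the characteristic polynomials of $A^i$, $i\in S$. For $0<\gamma\le1$, put

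$$h_\gamma(S)=\sum_{z\text{ zero of }S}\big(\log(|z|/\gamma)\big)^+.\tag{5}$$

*Definition 1:* Let $0<\gamma<1$. The network is *$\gamma$-stabilizable* if there is a constant $c$ with the following property. For all $t_0$, $r>0$ and $\delta\ge0$, some distributed controller started at $t_0$ ensures

$$y_{\mathcal V}(t)=0,\qquad \|x(t)\|+\|u(t)\|\le c(\gamma^{t-t_0}r+\delta)\qquad(t\ge t_0)\tag{6}$$

whenever $\max_i\|x^i(t_0)\|\le r$.

For small $r$ and $\delta$, such a controller satisfies (2), and it satisfies (3) for every $\epsilon\ge0$.

### C. Debt Form

We first isolate the part of the state that a subsystem cannot regulate without changing $y^i$. We call it the *debt*.

*Lemma 1:* Fix $\gamma\in(0,1]$. There exist a Euclidean space $E$ of dimension $d$, a controllable pair $Z:E\to E$, $Y:\mathbb R^p\to E$, and $Z$-invariant subspaces $W_i$ with the following properties. Write $L_i=W_i^\perp$ and $L_S=\bigcap_{i\in S}L_i$, and let $P_i$, $P_S$ be the orthogonal projections onto these spaces.

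a) All eigenvalues of $Z$ have modulus at least $\gamma$. The spectral subspaces $E^\rho$ belonging to the different moduli $\rho$ are orthogonal. The zeros of $S$ of modulus at least $\gamma$ are the eigenvalues of $Z_S=P_SZ|_{L_S}$.

b) There are linear maps $\Pi_i$ onto $L_i$ such that the debts $\xi^i=\Pi_ix^i$ satisfy

$$\xi^i(t+1)=P_i\big(Z\xi^i(t)+Yy^i(t)\big)+\Pi_iw^i(t).\tag{7}$$

c) A local linear law makes $y^i$ equal any prescribed signal and ensures, for some $\gamma_1<\gamma$,

$$\|x^i(t)\|+\|u^i(t)\|\le c\gamma_1^{t-t_0}\|x^i(t_0)\|+c\sum_{s=t_0}^{t}\gamma_1^{t-s}\big(\|\xi^i(s)\|+\|y^i(s)\|+\delta\big).\tag{8}$$

*Proof:* Write $u^i=(\Psi_u^i)^\dagger(y^i-\Psi_x^ix^i)+v^i$ with $v^i\in\ker\Psi_u^i$, and regard $(y^i,v^i)$ as the input. Let $\mathcal S_i$ be the sum of the subspace reachable through $v^i$ and the spectral subspace of the new state matrix for moduli below $\gamma$. This subspace is invariant, and a feedback through $v^i$ makes the spectral radius on it less than $\gamma$. The quotient $\Theta_i$ of the state space by $\mathcal S_i$ is not affected by $v^i$. It carries a controllable pair $(Z_i',Y_i')$ with input $y^i$ and eigenvalues of modulus at least $\gamma$. Taking $\xi^i$ to be the class of $x^i$ gives c).

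Let $E$ be the reachable subspace of $(\operatorname{diag}Z_i',\operatorname{col}Y_i')$, and let $(Z,Y)$ be the restricted pair. Choose an inner product making the $E^\rho$ orthogonal. The coordinate map $E\to\Theta_i$ is onto and intertwines the pairs. Its kernel $W_i$ is therefore invariant, and the identification $\Theta_i\cong E/W_i\cong L_i$ gives b).

Under $y_S=0$, the uncontrollable eigenvalues of modulus at least $\gamma$ are those of $\bigoplus_{i\in S}E/W_i$. The reachable states of this system are the classes of tuples in $E^S$ with sum zero. The quotient by these states is $E/\sum_{i\in S}W_i\cong L_S$, which proves a). ■

Invariant subspaces split along the $E^\rho$, so $P_S$ preserves each $E^\rho$. Let

$$d_\rho(S)=\dim(L_S\cap E^\rho).$$

This is the number of zeros of $S$ of modulus $\rho$, and it does not increase when $S$ grows. Since $P_SZ=Z_SP_S$, the joint debt $\xi_S=P_S\sum_{i\in S}\xi^i$ satisfies

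$$\xi_S(t+1)=Z_S\xi_S(t)+P_SYy_S(t)+P_S\sum_{i\in S}\Pi_iw^i(t).\tag{9}$$

## III. Coded Clearing Algorithm

### A. Algorithm Description

Each subsystem starts with a private vector $\zeta^i\in L_i$, $\|\zeta^i\|\le1$. The network runs for $K$ *stages* of $\tau$ periods each. After stage $k$, subsystem $i$ outputs a *transfer* $q_k^i\in E$. The transfers should cancel across the network, and those of subsystem $i$ should nearly cancel $\zeta^i$ modulo $W_i$.

Fix numbers $0=D_0^\rho\le D_1^\rho\le\dots\le D_K^\rho$ with $D_K^\rho>0$. Let $\Delta_k$ act on $E^\rho$ as multiplication by $2^{-\tau D_k^\rho}$. Let $E_k$ be the sum of those $E^\rho$ for which $D_{k-1}^\rho<D_K^\rho$, so that $E=E_1\supseteq E_2\supseteq\cdots$. We require

$$q_k^i\in E_k,\qquad\sum_iq_k^i=0,\qquad\|\Delta_{k-1}^{-1}q_k^i\|\le2^\tau,\tag{10}$$

$$\Big\|\Delta_K^{-1}P_i\Big(\zeta^i+\sum_{k=1}^Kq_k^i\Big)\Big\|\le n,\tag{11}$$

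where the integer $n$ does not depend on $\tau$.

Each stage contains $N$ *slots* of $\lfloor\tau/N\rfloor$ periods. Subsystem $i$ owns $n$ integer *source symbols*, forming a vector $a^i\in\mathbb Z^n$. A channel with $\beta$ bits in a slot carries $\min\{n,\lfloor\beta/b\rfloor\}$ *transmitted symbols* of $b$ bits each. A source symbol is *held* by its owner, and a transmitted symbol is held by its receivers.

Write $f\to e$ if the sender of $e$ holds $f$ before the slot of $e$. This defines an acyclic *symbol graph*. The value of a transmitted symbol is $m_e=\sum_{f\to e}\lambda_{ef}m_f$, with integer coefficients $\lambda_{ef}$. Hence $m_e=\sum_{f\text{ source}}\Phi_{ef}m_f$ for an integer matrix $\Phi$.

Attach a vector $v_{ej}\in W_j\cap E_k$ to each symbol $e$ of stage $k$ and each of its receivers $j$. Put $v_{fj}^k=v_{fj}$ if $f$ is transmitted in stage $k$, and $v_{fj}^k=0$ otherwise. For each $k$, work backward through the symbols of stages $1,\dots,k$ and the source symbols, defining

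$$g_{fj}^k=v_{fj}^k+\sum_{e\text{ sent by }j,\ f\to e}\lambda_{ef}\,g_e^k,\qquad g_f^k=\sum_{j\text{ holds }f}g_{fj}^k.\tag{12}$$

These vectors do not depend on the private data. The transfers are

$$q_k^j=\Delta_{k-1}\Big(\sum_{e\text{ sent by }j}m_eg_e^k-\sum_{f\text{ received by }j}m_fg_{fj}^k\Big).\tag{13}$$

In (12) and (13), symbols of stages later than $k$ are omitted.

**Algorithm 1: Coded Clearing Algorithm.**

1. Each subsystem $i$ encodes $\zeta^i$ as $a^i\in\mathbb Z^n$, as in Step 4 below.
2. In each slot, it sends the values $m_e=\sum_{f\to e}\lambda_{ef}m_f$ on its channels.
3. At the end of stage $k$, it outputs $q_k^i$ from (13).

### B. Accuracy Result

Call a chain of coalitions $\mathbf S=(S_1\subseteq\dots\subseteq S_K)$ *relevant* if $L_{S_1}\ne\{0\}$. Define its demand by

$$H(\mathbf S)=\sum_{k=1}^K\sum_\rho d_\rho(S_k)\,(D_k^\rho-D_{k-1}^\rho).$$

*Theorem 1:* Suppose Assumption 3 holds and $\sum_kR(S_k)>H(\mathbf S)$ for every relevant chain. Then there is an $n$ such that, for all sufficiently large $\tau$ and every starting time, the parameters of Algorithm 1 can be chosen so that (10) and (11) hold for all inputs $\zeta^1,\dots,\zeta^M$. Moreover, the vector in (11) depends on the private data only through $\zeta^i$.

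The proof uses only the orthogonal splitting of $E$ and of the $W_i$. The theorem therefore also applies to any sum of some of the spaces $E^\rho$.

### C. Proof of Theorem 1

Assume $E\ne\{0\}$. All constants below are independent of $\tau$ and of the starting time.

*Step 1: Cancellation.* Since $g_e^k=\sum_jg_{ej}^k$, the transfers (13) sum to zero. They also lie in $E_k$. Substituting the definition of $m_e$ and using (12) gives

$$\Delta_{k-1}^{-1}q_k^j=\sum_{f\text{ source of }j}m_fg_f^k-\sum_{f\text{ received by }j}m_fv_{fj}^k.\tag{14}$$

The last sum lies in $W_j$. Therefore

$$P_i\sum_kq_k^i=G^ia^i,\tag{15}$$

where $G^i:\mathbb R^n\to L_i$ has columns $\sum_k\Delta_{k-1}P_ig_f^k$, indexed by the source symbols $f$ of $i$. Summing (14) over $j$ and comparing the coefficients of the source values yields

$$g_f^k=\sum_{e\text{ in stage }k}\Phi_{ef}\sum_jv_{ej}\qquad(f\text{ a source symbol}).\tag{16}$$

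*Step 2: Choice of the integer code.* Choose $\mu>0$ with $\sum_kR(S_k)\ge H(\mathbf S)+3\mu$ for all relevant chains. Choose $N$ with $M\max_SR(S)\le\mu N$. Then choose $\omega\in(0,1)$ with

$$KN(M2^M+1)\,\omega\le\mu,\qquad d\omega<\mu.$$

Set $b=\lfloor\omega\tau\rfloor$ and $\kappa(\mathbf S)=\lceil(H(\mathbf S)+\mu)/\omega\rceil$, and let $n$ be the largest $\kappa(\mathbf S)$. There are at most $M2^M$ channels. For large $\tau$, the number of symbols leaving any coalition $S$ in any slot is thus at least

$$\min\{n,\ R(S)/(N\omega)-M2^M-1\}.\tag{17}$$

Fix a relevant chain $\mathbf S$ and $i\in S_1$. Call a symbol of stage $k$ *exposed* if it has a receiver outside $S_k$. We claim that there are $\kappa=\kappa(\mathbf S)$ vertex-disjoint paths from source symbols of $i$ to exposed symbols.

Otherwise, Menger's theorem gives a separating set $X$ with $|X|<\kappa\le n$. Let $T_s$ be the set of subsystems that, before slot $s$, hold a symbol reachable from a source symbol of $i$ by a path avoiding $X$. These sets increase, starting from $\{i\}$. No exposed symbol is reachable, so $T_s\subseteq S_k$ for every slot $s$ of stage $k$.

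For all but at most $M$ slots we have $T_{s+1}=T_s$. In such a slot, every symbol leaving $T_s$ belongs to $X$. Let $S_k'$ minimize $R$ among the sets $T_s$ of stage $k$. Then $\mathbf S'$ is a relevant chain and $H(\mathbf S')\ge H(\mathbf S)$. Summing (17) over these slots, and using $|X|<n$, gives

$$|X|\ge\frac{\sum_kR(S_k')-2\mu}{\omega}\ge\frac{H(\mathbf S)+\mu}{\omega}.$$

This contradicts $|X|<\kappa$ and proves the claim.

Consider the $\kappa\times\kappa$ minor of $\Phi$ indexed by the endpoints of the paths. It is a nonzero polynomial in the $\lambda_{ef}$, because setting them to one on the paths and to zero elsewhere gives an identity matrix. Choose integers $\lambda_{ef}$ for which these minors are nonzero for all $i$ and $\mathbf S$.

Only finitely many symbol graphs can occur, and we fix one choice for each. Thus $\lambda$ and $\Phi$ are bounded. Set $Q=2^b/c$, with $c$ so large that $\max_i\|a^i\|\le(n+1)Q$ implies $|m_e|<2^{b-1}$ for every symbol.

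*Step 3: Choice of the real vectors.* Draw the $v_{ej}$ as independent standard Gaussian vectors in their subspaces. Their number is bounded, so with probability at least $1/2$ all their norms are below a constant. On this event the vectors (12) are bounded, and $\|G^i\|\le\Gamma$ for a constant $\Gamma\ge1$. We show that some realization in this event satisfies, for every $i$,

$$\operatorname{dist}\big((G^i)^T\nu,\mathbb Z^n\big)\ge\frac1Q\quad\text{for all }\nu\in L_i\text{ with }\|\nu\|\ge\frac1{2\Gamma},\ \|\Delta_K\nu\|\le1.\tag{18}$$

Fix $i$, and let $\mathcal N$ be a maximal $1/(\Gamma Q)$-separated subset of the region in (18). It suffices to obtain distance at least $2/Q$ at the points of $\mathcal N$.

Choose a constant $\theta>0$ such that, for every coalition $S$ and every $z\in E$,

$$\max_{j\in S}\operatorname{dist}(z,L_j)\le\theta\quad\Longrightarrow\quad\operatorname{dist}(z,L_S)<\frac1{2\Gamma}.$$

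This is possible because both distances define norms on $E/L_S$. For $\nu\in\mathcal N$, let $\nu_k$ be the projection of $\Delta_{k-1}\nu$ onto $E_k$, and put

$$S_k=\{j:\operatorname{dist}(\nu_k,L_j)\le\theta\}.$$

These sets contain $i$ and increase with $k$. The chain is relevant, since $\nu_1=\nu$ has norm at least $1/(2\Gamma)$.

We count the points with a given chain $\mathbf S$. Decompose the $E^\rho$ component of $\nu$ orthogonally along $L_{S_1}\supseteq\dots\supseteq L_{S_K}\supseteq L_{S_{K+1}}:=\{0\}$. The part orthogonal to $L_{S_1}$ has norm at most one. The part in $L_{S_k}\ominus L_{S_{k+1}}$ has norm at most $2^{\tau D_k^\rho}$. Indeed, if $D_k^\rho<D_K^\rho$, this follows from $\operatorname{dist}(\nu_{k+1},L_{S_{k+1}})\le1$. Otherwise it follows from $\|\Delta_K\nu\|\le1$. By summation by parts, the resulting box has volume at most $c2^{\tau H(\mathbf S)}$. It therefore contains at most $cQ^d2^{\tau H(\mathbf S)}$ points of $\mathcal N$.

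Fix one such point. By (16), entry $f$ of $(G^i)^T\nu$ equals $\sum_e\Phi_{ef}\chi_e$, where $\chi_e=\sum_j\langle\nu_k,v_{ej}\rangle$ for $e$ in stage $k$. The $\chi_e$ are independent Gaussian variables. If $e$ is exposed, the standard deviation of $\chi_e$ exceeds $\theta$, so its density modulo one is at most $1+1/\theta$.

Take the nonsingular $\kappa\times\kappa$ submatrix from Step 2, and condition on all $\chi_e$ outside its rows. A nonsingular integer matrix preserves the uniform measure on the torus. Hence the $\kappa$ corresponding entries all lie within $2/Q$ of integers with probability at most $\big(4(1+1/\theta)/Q\big)^\kappa$.

The failure probability for the chain is thus at most

$$cQ^{d-\kappa}2^{\tau H(\mathbf S)}\le c\,2^{-\tau(\mu-d\omega)}.$$

This tends to zero. A union bound over $i$ and the finitely many chains proves (18) for large $\tau$. Fix such a realization.

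*Step 4: Encoding.* We use the following consequence of Banaszczyk's transference theorem [17]. *If the dual of a Euclidean norm on $\mathbb R^n$ is at least one on $\mathbb Z^n\setminus\{0\}$, then every point of $\mathbb R^n$ is within distance $n$ of $\mathbb Z^n$ in the original norm.*

Write $G=G^i$ and define

$$|a|_G^2=\|a\|^2/Q^2+\|\Delta_K^{-1}Ga\|^2.$$

The squared dual norm of $\mathbf m\in\mathbb R^n$ is

$$\min_{\nu\in L_i}\big(Q^2\|\mathbf m-G^T\nu\|^2+\|\Delta_K\nu\|^2\big).$$

Suppose this is less than one for an integer vector $\mathbf m$. Then (18) forces $\|\nu\|<1/(2\Gamma)$ at the minimizer. Hence $\|\mathbf m\|<1/2+1/Q\le1$, so $\mathbf m=0$. The transference theorem therefore applies.

On the sphere $\|\nu\|=1/(2\Gamma)$, (18) gives $\|G^T\nu\|\ge\|\nu\|/Q$, and this extends to $L_i$ by scaling. So there is a real vector $a_0$ with $Ga_0=-\zeta^i$ and $\|a_0\|\le Q$. Subsystem $i$ chooses $a^i\in\mathbb Z^n$ with $|a^i-a_0|_G\le n$.

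Then $\|a^i\|\le(n+1)Q$, so every symbol fits in $b$ bits. Equation (15) gives (11) and the last assertion of the theorem. Finally, (13) gives $\|\Delta_{k-1}^{-1}q_k^i\|\le c2^b\le2^\tau$ for large $\tau$. ■

## IV. Algorithm Implementation

### A. Executing a Transfer

Since $(Z,Y)$ is controllable and $Z$ is invertible, there is a linear map $q\mapsto(y_q(0),\dots,y_q(d-1))$ with

$$\sum_{s=0}^{d-1}Z^{-s-1}Yy_q(s)=q.$$

Subsystem $i$ *executes* $q$ at time $t$ by adding $y_q(s)$ to $y^i(t+s)$ for $0\le s<d$, using the law of Lemma 1c). Apart from executions, it keeps $y^i=0$.

By (7), an execution changes $\xi^i(t')$ by $P_iZ^{t'-t}q$ for $t'\ge t+d$, and by $O(\|q\|)$ while it is in progress. Simultaneous executions of vectors with sum zero leave $y_{\mathcal V}$ unchanged at every instant.

### B. Overall Controller

Take $K=1$ and $D_1^\rho=\log(\rho/\gamma)+\eta$ for a small $\eta>0$. Take $\tau\ge d$. Let $c_w\delta$ bound the effect of $\tau$ consecutive disturbances on a debt. Define

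$$t_l=t_0+l\tau,\qquad r_0=r\max_i\|\Pi_i\|,\qquad r_{l+1}=\gamma^\tau r_l+c_w\delta.$$

**Algorithm 2: Distributed Controller (subsystem $i$).**

1. Set $l=0$ and $\hat q^i=0$.
2. At time $t_l$, form $\zeta^i=(\xi^i(t_l)+P_i\hat q^i)/r_l$ and execute $\hat q^i$.
3. Run Algorithm 1 on $[t_l,t_{l+1})$.
4. Set $\hat q^i\leftarrow r_lZ^\tau q_1^i$ and $l\leftarrow l+1$, and go to Step 2.

*Remark 3:* Algorithm 2 needs the schedule only $\tau$ periods ahead. Suppose instead that channel $(i,J)$ is guaranteed to deliver at least $R_{iJ}T-c$ bits in any $T$ consecutive periods. Then the proof of Theorem 1 applies with $\sum_{i\in S,J\not\subseteq S}R_{iJ}$ in place of $R(S)$, and with a single symbol graph built from these guarantees. No look-ahead is needed in this case. The ends of a channel only have to know how many bits it currently delivers.

## V. Feasibility and Stability Analysis

### A. Data-Rate Theorem

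*Theorem 2:* Suppose Assumptions 1–3 hold, and let $0<\gamma<1$.

1) If $R(S)>h_\gamma(S)$ for every coalition having a zero of modulus at least $\gamma$, then the network is $\gamma$-stabilizable.

2) If the network is $\gamma$-stabilizable, then $R(S)\ge h_\gamma(S)$ for every coalition.

3) Let $c_0=\max_i\|B^i(\Psi_u^i)^\dagger\|$, $\delta>0$ and $\delta\ge c_0\epsilon$. If some distributed controller maintains (2) and (3) from $x(0)=0$ under all disturbances, then $R(S)\ge h_1(S)$ for every coalition.

*Proof of 1):* If $E=\{0\}$, use Lemma 1c) with $y^i=0$. Otherwise, the demand of $S$ is $h_\gamma(S)+\eta\dim L_S$, so Theorem 1 applies for small $\eta$. Since $\|Z^\tau\Delta_1\|\le\mathrm{poly}(\tau)\gamma^\tau2^{-\eta\tau}$, we can fix $\tau$ with $n\|Z^\tau\Delta_1\|\le\gamma^\tau$.

We show by induction that $\|\zeta^i\|\le1$ in every block of Algorithm 2. This holds for $l=0$. If it holds in block $l$, then after the update of $\hat q^i$, (7) and (11) give

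$$\|\xi^i(t_{l+1})+P_i\hat q^i\|\le r_l\|Z^\tau P_i(\zeta^i+q_1^i)\|+c_w\delta\le r_{l+1}.$$

By (10), $y_{\mathcal V}=0$ at all times. The executed vectors, the outputs $y^i$ and the debts in block $l$ are all $O(r_l)$, and $r_l\le c(\gamma^{l\tau}r+\delta)$. Now (8) gives (6).

*Proof of 2):* Fix $S$ with $L_S\ne\{0\}$, and fix $i\in S$. Take $\delta=0$. Let $x^i(t_0)$ range over the ball of radius $r$, and set the other initial states to zero. Then $\xi_S(t_0)$ covers a ball of radius $cr$ in $L_S$.

On $[t_0,t_0+T)$, the behavior of the subsystems outside $S$ is determined by the bits leaving $S$. So is $y_S=-y_{\mathcal V\setminus S}$. By (9) and (6), the image of the ball under $Z_S^T$ is covered by $2^{C(S;t_0,t_0+T)}$ balls of radius $c\gamma^Tr$. Comparing volumes gives

$$C(S;t_0,t_0+T)\ge T\big(\log|\det Z_S|-\dim L_S\,\log\gamma\big)-c=Th_\gamma(S)-c,$$

uniformly in $t_0$.

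*Proof of 3):* Use Lemma 1 with $\gamma=1$, and fix $i\in S$ and $t_0\ge1$. Let $w^i(t_0-1)$ range over the ball of radius $\delta$. For $t\ge t_0$, put

$$w^i(t)=-B^i(\Psi_u^i)^\dagger y_{\mathcal V}(t),$$

and let all other disturbances vanish. These disturbances are admissible by (3).

Equation (7) implies $\Pi_iB^i(\Psi_u^i)^\dagger=P_iY$. Thus, for $t\ge t_0$, (9) becomes

$$\xi_S(t+1)=Z_S\xi_S(t)-P_SYy_{\mathcal V\setminus S}(t).$$

The debt $\xi_S$ is bounded by (2), so the volume argument of 2) applies with $\gamma=1$. ■

Part 3) shows that the threshold also governs the inequality constraint. Above the threshold, a fixed disturbance level is tolerated for every $\epsilon$. Below it, the tolerable level is at most $c_0\epsilon$.

Above the threshold, one initial exchange also recovers centralized performance. Let $\mathcal J^*(x)$ be the optimal centralized infinite-horizon cost under (1)–(3), with $\delta=0$ and a positive definite quadratic stage cost.

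*Corollary 1:* Suppose the hypotheses of Theorem 2, part 1), hold and $\delta=0$. Let $\mathcal X_0$ be a compact subset of the interior of $\{\mathcal J^*<\infty\}$, and let $\sigma>0$. Allow each subsystem to send one sufficiently long finite message to all the others before time zero. Then a distributed controller satisfies (2) and (3) with cost at most $\mathcal J^*(x(0))+\sigma$ for all $x(0)\in\mathcal X_0$.

*Proof:* The messages describe a point $\hat x$ within distance $r$ of $x(0)$. All subsystems compute the same admissible trajectory from $\hat x/(1-\vartheta)$ with cost within $\vartheta$ of the optimum, and multiply it by $1-\vartheta$. The result starts at $\hat x$, satisfies (3), and satisfies (2) with margin $c\vartheta$.

They superpose Algorithm 2 for the initial error $x(0)-\hat x$. This correction is $O(r\gamma^t)$ and does not affect (3). The convex function $\mathcal J^*$ is uniformly continuous near $\mathcal X_0$, so it suffices to choose $\vartheta$ and then $r$ small. ■

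### B. Largest Domain of Attraction

Now let $\delta=0$ and $\epsilon>0$, as in [1]. Let $r^*(\epsilon)$ be the supremum of the radii $r$ for which some distributed controller ensures (2), (3) and $x(t)\to0$ whenever $\max_i\|x^i(0)\|\le r$. Let $r_c(\epsilon)$ be the same quantity for centralized controllers. Local deadbeat control shows that

$$c\epsilon\le r^*(\epsilon)\le r_c(\epsilon)\qquad(0<\epsilon\le1).$$

For $\rho>1$, define

$$\phi_\alpha(\rho,s)=\big(\min\{s\log\rho,1\}-\alpha\big)^+.$$

With time and bits both measured in units of $\log(1/\epsilon)$, this is the number of bits due by time $s$ for a mode of modulus $\rho$ and initial size $\epsilon^\alpha$. Let $\alpha^*$ be the least $\alpha\in[0,1]$ such that

$$\sum_{k=1}^K\sum_{\rho>1}d_\rho(S_k)\big[\phi_\alpha(\rho,s_k)-\phi_\alpha(\rho,s_{k-1})\big]\le\sum_{k=1}^KR(S_k)(s_k-s_{k-1})\tag{19}$$

for all $K$, all coalitions $S_1\subseteq\dots\subseteq S_K$, and all $0=s_0\le s_1\le\dots\le s_K$. With the convention $d_\rho(S_{K+1})=0$, the left side equals

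$$\sum_{k=1}^K\sum_{\rho>1}\big[d_\rho(S_k)-d_\rho(S_{k+1})\big]\phi_\alpha(\rho,s_k).\tag{20}$$

This expression is continuous and nonincreasing in $\alpha$. It decreases strictly while it is positive, and vanishes at $\alpha=1$. Hence $\alpha^*$ is well defined.

*Theorem 3:* Suppose Assumptions 1–3 hold and $\delta=0$. Suppose that $R(S)>0$ and $C(S;0,t)/t\to R(S)$ for all coalitions $S\ne\mathcal V$. Then, as $\epsilon\to0$,

$$r^*(\epsilon)=\epsilon^{o(1)}\min\{\epsilon^{\alpha^*},\ r_c(\epsilon)\}.\tag{21}$$

In particular, if $\mathcal V$ has no zero of modulus at least one, then $r^*(\epsilon)=\epsilon^{\alpha^*+o(1)}$.

The network hypotheses hold for every periodic $B$-strongly connected schedule. The controller attaining (21) uses the first $O(\log(1/\epsilon))$ periods of the schedule.

*Corollary 2:* We have

$$\alpha^*\le\max_{S:\,h_1(S)>0}\Big(1-\frac{R(S)}{h_1(S)}\Big)^+,$$

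where an empty maximum is zero. Equality holds if all zeros outside the closed unit disc have the same modulus. In all cases, $\alpha^*=0$ exactly when $R(S)\ge h_1(S)$ for every $S$.

*Proof:* Insert $\phi_\alpha(\rho,s)\le(1-\alpha)s\log\rho$ into (20). The left side of (19) is then at most $(1-\alpha)\sum_kh_1(S_k)(s_k-s_{k-1})$, which gives the bound. For a single modulus $\rho$, the choice $K=1$, $s_1=1/\log\rho$ gives equality. For $\alpha=0$, the choice $K=1$ with small $s_1$ gives $h_1(S_1)\le R(S_1)$. ■

### C. Proof of Theorem 3

Use Lemma 1 with $\gamma=1$, and put $\ell=\log(1/\epsilon)$.

*Upper bound.* We know that $r^*\le r_c$ and that $r^*$ is bounded. It remains to show the following: if radius $\epsilon^\alpha$ is achievable along a sequence $\epsilon\to0$, with $\alpha\in[0,1]$, then (19) holds.

Fix a chain and times $s_k$, and put $t_k=\lfloor s_k\ell\rfloor$. Vary $x^i(0)$ for one $i\in S_1$, with all other initial states zero. Then $\xi=\xi_{S_1}(0)$ covers a ball $\mathcal B$ of radius $c\epsilon^\alpha$ in $L_{S_1}$. Select one initial state for each $\xi\in\mathcal B$.

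The *record* of a run consists of the bits leaving $S_k$ during $[t_{k-1},t_k)$, for all $k$. If $\Sigma$ denotes the right side of (19), there are at most $2^{\ell(\Sigma+o(1))}$ records.

The record determines the histories of all subsystems outside $S_k$ on $[0,t_k)$. Indeed, these subsystems are also outside $S_{k-1}$, so their histories before $t_{k-1}$ are determined by induction. Afterward, they receive only recorded bits from $S_k$.

Take $\xi,\xi'\in\mathcal B$ with the same record. By (3), the corresponding signals $y_{S_k}$ differ by at most $2\epsilon$ on $[0,t_k)$. From (9),

$$P_{S_k}\xi=Z_{S_k}^{-t_k}\xi_{S_k}(t_k)-\sum_{t<t_k}Z_{S_k}^{-t-1}P_{S_k}Yy_{S_k}(t).$$

The debts are bounded by (2). For $\rho>1$, the $E^\rho$ component of $P_{S_k}(\xi-\xi')$ therefore has norm at most $\mathrm{poly}(\ell)(\rho^{-t_k}+\epsilon)$. Its norm is also at most $c\epsilon^\alpha$, and hence at most

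$$\mathrm{poly}(\ell)\,\epsilon^{\alpha+\phi_\alpha(\rho,s_k)}.$$

Apply this bound on each space $(L_{S_k}\ominus L_{S_{k+1}})\cap E^\rho$. The points sharing a record lie in a box occupying at most a fraction $\mathrm{poly}(\ell)2^{-\ell\Sigma'}$ of the volume of $\mathcal B$, where $\Sigma'$ is the value of (20). These boxes cover $\mathcal B$, so $\Sigma'\le\Sigma$. This is (19).

*Lower bound.* If $\alpha^*=1$, use $r^*\ge c\epsilon$. Otherwise, fix $\alpha\in(\alpha^*,1)$ and $\eta\in(0,1)$. We show that

$$r=\epsilon^\eta\min\{\epsilon^\alpha,r_c(\epsilon)\}$$

is achievable for small $\epsilon$.

*Step 1: Rounding.* Each subsystem rounds its initial coordinates toward zero to multiples of $\epsilon^2$. It removes the remainder by a superposed local deadbeat input. This adds $O(\epsilon^2)$ to states, inputs and outputs for a bounded number of periods. We may therefore work with the rounded states, each of which is described by $O(\ell)$ bits.

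*Step 2: Clearing the growing modes.* Let $E^+=\bigoplus_{\rho>1}E^\rho$. If $E^+=\{0\}$, skip this step. Choose $\sigma>0$ and then $K$ so that, for every modulus $\rho>1$ that occurs,

$$\sigma(1+\log\rho)\le\eta/2,\qquad K\sigma\log\rho\ge1.$$

Put $\tau=\lceil\sigma\ell\rceil$ and $D_k^\rho=\phi_\alpha(\rho,k\sigma)/\sigma$. Then $D_K^\rho=(1-\alpha)/\sigma$.

We check the hypothesis of Theorem 1 on $E^+$. The quantity $\sigma H(\mathbf S)$ is the left side of (19) with $s_k=k\sigma$. If it is positive, then $\alpha>\alpha^*$ makes that inequality strict. If it is zero, it suffices to show $R(S_1)>0$. Since $\alpha^*<1$ and $R(\mathcal V)=0$, (19) implies $d_\rho(\mathcal V)=0$ for all $\rho>1$. Hence a relevant chain has $S_1\ne\mathcal V$, as required.

Let $r_0=r\max_i\|\Pi_i\|$, and run Algorithm 1 with $\zeta^i$ equal to the $E^+$ component of $\xi^i(0)/r_0$. By Theorem 1, subsystem $i$ knows already at time zero its final residual

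$$\bar\zeta^i=r_0P_i\Big(\zeta^i+\sum_kq_k^i\Big),\qquad\|\bar\zeta^i\|\le cr\epsilon^{1-\alpha}\le c\epsilon^{1+\eta}.$$

It executes $-\bar\zeta^i$ at time zero, and executes $\hat q_k^i=r_0Z^{k\tau}q_k^i$ at time $k\tau$. Only the first execution and Step 1 contribute to $y_{\mathcal V}$. Thus (3) holds for small $\epsilon$.

If $E^\rho\subseteq E_k$, then $(k-1)\sigma\log\rho<1$, so $D_{k-1}^\rho\ge(k-1)\log\rho-\alpha/\sigma$. By (10), the $E^\rho$ component of $\hat q_k^i$ has norm at most

$$\mathrm{poly}(\ell)\,r\rho^{k\tau}2^{\tau-\tau D_{k-1}^\rho}\le\mathrm{poly}(\ell)\,r\epsilon^{-\alpha}(2\rho)^\tau\le\mathrm{poly}(\ell)\,\epsilon^{\eta/2}.\tag{22}$$

Its components outside $E_k$ vanish. Apart from the transient of an execution in progress, the $E^+$ component of $\xi^i(t)$ equals

$$-\sum_{k:\,k\tau>t}P_iZ^{t-k\tau}\hat q_k^i.$$

This component is therefore at most $\mathrm{poly}(\ell)\epsilon^{\eta/2}$ in norm, and it vanishes from time $K\tau+d$ on.

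*Step 3: Passing to a common plan.* The subsystems now keep $y^i=0$ and flood their rounded initial states. Every proper coalition has positive cut rate. So, within $O(\ell)$ periods, some channel can carry a whole state description to a subsystem that lacks it. Flooding thus ends by a time $T=O(\ell)$.

The executions have no lasting effect on $E^1$. Apart from their transients, the $E^1$ component of each debt has norm at most $\mathrm{poly}(t)\,r$. By (8) and (22), all states and inputs up to time $T$ are at most $\mathrm{poly}(\ell)\epsilon^{\eta/2}$, so (2) holds. Taking $T$ to be a sufficiently large multiple of $\ell$, (8) also gives

$$\max_i\|x^i(T)\|\le\mathrm{poly}(\ell)\,r+\epsilon^2<r_c(\epsilon).$$

Every subsystem can simulate the deterministic closed loop from the rounded states, and therefore knows $x(T)$ exactly. All of them select the same admissible centralized input sequence driving $x(T)$ to zero, and each applies its own part.

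Letting $\alpha\downarrow\alpha^*$ and $\eta\downarrow0$ proves (21). Finally, if $\mathcal V$ has no zero of modulus at least one, a centralized linear feedback stabilizes the system with $y_{\mathcal V}=0$. Then $r_c$ is bounded away from zero, which gives the last assertion. ■

## VI. Examples

In all three examples, $y^i=u^i$ is scalar.

*Example 1:* Consider the four subsystems of [1, Sec. VI]. They have $B^i=[1;1]$, $A^1=A^3=[1,1;0,1]$ and $A^2=A^4=[2,1;0,1]$. The edge sets alternate between $\{(1,2),(3,4)\}$ and $\{(2,3),(4,1)\}$. Impose $|\sum_iu^i|\le\epsilon$, and allow one round per sample with $\beta\ge1$ bits on each active link.

Only $\{2\}$, $\{4\}$ and $\{2,4\}$ have a zero outside the closed unit disc, namely $z=2$. Their cut rates are $\beta/2$, $\beta/2$ and $\beta$. Corollary 2 gives $\alpha^*=(1-\beta/2)^+$.

The only zero of $\mathcal V$ is a simple zero at $1$. It corresponds to the sum $s$ of the second state coordinates, which obeys $s(t+1)=s(t)+\sum_iu^i(t)$. A centralized controller can set $\sum_iu^i=-\epsilon s$ and stabilize the remaining, controllable coordinates. Hence $r_c$ is bounded away from zero, and

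$$r^*(\epsilon)=\epsilon^{1/2+o(1)}\quad(\beta=1),\qquad r^*(\epsilon)=\epsilon^{o(1)}\quad(\beta\ge2).$$

*Example 2:* Let subsystems $1,\dots,M-1$ be scalar with pole $2$, and let subsystem $M$ be scalar with pole $1/2$. Connect them in a line $1\to2\to\dots\to M$, with periodic links of common average rate $R$. Coalitions containing $M$ have no zeros, and all others have $h_1(S)=1$. By Theorem 2, stabilization with exact balance is possible for $R>1$ and impossible for $R<1$. The last link needs no higher rate than the first, however large $M$ is.

*Example 3:* Chains are necessary in (19). Let three subsystems have poles $\{4,2\}$, $\{2\}$ and $\{1/2\}$. Connect them in a ring $1\to2\to3\to1$, with periodic links of rates $1$, $1/2$ and $1$. All inequalities (19) with $K=1$ hold at $\alpha=1/2$. However, the chain $\{1\}\subset\{1,2\}$ with $(s_1,s_2)=(1/2,1)$ requires $2(1-\alpha)\le3/4$. Thus $\alpha^*\ge5/8$.

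## VII. Conclusion

For two-sided global constraints in which every subsystem can set its contribution, the communication requirement is determined by the unstable zeros of coalitions. These zeros give the threshold on every cut. In the nominal case, under the network hypotheses of Theorem 3, they also give the exponent of the largest achievable domain of attraction below the threshold. The bounds apply to every deterministic distributed controller, and so provide a benchmark for DMPC algorithms.

The matching controllers use exact models, long blocks and lattice rounding, and we make no claim about their computational efficiency. We have not settled the case of equality in Theorem 2, or the case of unknown schedules for which only cut rates are guaranteed.
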